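\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\def\gS{{\mathcal{S}}}
\def\gU{{\mathcal{U}}}
\def\gT{{\mathcal{T}}}
\def\gO{{\mathcal{O}}}
\def\gC{{\mathcal{C}}}
\def\vx{{\mathbf{x}}}
\def\vz{{\mathbf{z}}}
\def\E{{\mathbb{E}}}
\def\one{{\mathbf{1}}}
\def\ablate{{\textsc{Ablate}}}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Near-Optimal Position-Blind Smoothing for Sparse Attacks on a Fixed Alphabet by Ablation and a Noisy Histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several randomized smoothing schemes now certify robustness to sparse ($L_0$) attacks, and they are usually ranked by experiment. In this paper, we identify one scheme that is nearly best for every classification task: randomized ablation, together with a noisy count of the pixels of each color. We compare it with all \emph{position-blind} schemes, meaning those that commute with permutations of the pixels. These may be arbitrarily correlated, may treat colors differently, and may have any kind of output. Fix the number of colors and a constant vote margin. If a position-blind scheme certifies radius $\rho$ from $N$ samples on $d$-pixel images, with $\rho\geq C\log N\log^2 d$, then our scheme, with a suitable base classifier, certifies radius $\Omega(\rho/\log N)$ on every one of the same images. Against certificates based on total variation, it certifies $\Omega(\rho)$ once $\rho\geq C\log^2 d$. The factor $\log N$ and the symmetry assumption are both necessary. So are the counts: on one task they give radius $\Omega(\sqrt{d/\log d})$ on all images, while the ablation certificate cannot give radius $1$ on all images. The results place no limit on the complexity of base classifiers.
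\end{abstract}

\section{Introduction}
A sparse adversarial attack changes at most $\rho$ of the $d$ pixels of an image, each by an arbitrary amount. Randomized smoothing \cite{lecuyer,cohen} defends against it by drawing random samples from the image, labeling each sample with a \emph{base classifier}, and taking a vote. The resulting certificate holds for any base classifier, so the main design decision is the distribution of the samples.

Many distributions have been proposed. Lee et al.\ \cite{lee} replace pixels with random values. Levine and Feizi \cite{lf} retain $k$ random pixels and \emph{ablate} the rest. Later schemes make the noise depend on the pixel value \cite{bojchevski}, or first select pixels and then add noise to them \cite{scholten}. Tight or almost tight certificates are known for particular schemes \cite{lee,jia}. However, a tight certificate does not show that the scheme was a good choice. A different distribution might be just as stable under attack while revealing much more about the label.

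Levine and Feizi observed that ablation certifies larger radii than random replacement, and explained this by computing the mutual information of both schemes on uniformly random images. This raises a basic question. Is there a best smoothing scheme for sparse attacks, on every data distribution, and is it ablation? When noise is applied to each pixel independently, a comparison is available: independent erasures carry at least as much information as any such noise with the same per-pixel total variation \cite{pw} (see also \cite{samorodnitsky}). That argument relies on independence, and its conclusion is false for correlated schemes.

In this work, we answer the question for position-blind schemes over a fixed alphabet. Ablation is not the best such scheme, but it lacks only one thing: an approximate histogram of the colors. We call ablation with this addition \emph{tallied ablation}. Our main result, Theorem \ref{thm:main}, takes any position-blind scheme and any base classifier, and considers the images that they certify at radius $\rho$, with constant margin, from $N$ samples. Provided that $\rho\geq C\log N\log^2d$, a single base classifier for tallied ablation certifies all of these images at radius $\Omega(\rho/\log N)$. Nothing is assumed about the data or the number of classes. Within this range of parameters, a scheme that does substantially better must therefore use knowledge of where the pixels are.

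We note that Yang et al.\ \cite{yang} also study optimal smoothing distributions. They optimize the shape of additive noise subject to volume constraints, and prove dimension-dependent limits for $L_p$ attacks with $p>2$. By contrast, we compare schemes task by task and image by image. Our proof uses the pinning argument of Montanari \cite{montanari} and of Raghavendra and Tan \cite{rt}, inside an interpolation. Such a combination was used for random factor graphs in \cite{ckpz}. Noisy histograms are a standard tool in differential privacy \cite{dmns}.

Our contributions are the following:
\begin{itemize}
\item We prove that, once the histogram is fixed, a stable position-blind scheme applied to a slightly perturbed image reveals little more about any label than ablation does (Theorem \ref{thm:general}).
\item We deduce the near-optimality of tallied ablation, under the conditions above (Theorem \ref{thm:main}).
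\item We show that the histogram, the factor $\log N$ and the symmetry assumption are each needed (Propositions \ref{prop:hist} and \ref{prop:code}).
\end{itemize}

\section{Preliminaries and Notation}
Let $\gS$ be a set of $q\geq2$ colors, one of which we name $0$. Images are elements of $\gS^d$, and $\|\vx-\vx'\|_0$ counts the pixels at which two images differ. The histogram $n(\vx)$ lists the number $n_v(\vx)$ of pixels of each color $v$. We write $\Omega_h$ for the set of images with histogram $h$, and put $\Lambda=\lfloor\log_2d\rfloor+1$. As in \cite{lf}, $\gU(d,k)$ is the uniform distribution on $k$-element subsets of $[d]$, and $\ablate(\vx,\gT)$ reveals the set $\gT$ and the pixels of $\vx$ in it. The symbol $\lesssim$ hides a factor bounded by a fixed polynomial in $q$.

A \emph{scheme} $W$ assigns to each image a distribution $W(\cdot\mid\vx)$ on some set of outputs. We write sums over outputs; for continuous outputs, these are integrals of densities against $\sum_{\vx}W(\cdot\mid\vx)$. A base classifier $f$ maps outputs to a finite set of at least two classes. The \emph{vote} for class $c$ is $p_c(\vx)=W(f^{-1}(c)\mid\vx)$.

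\begin{definition}
A scheme is \emph{position-blind} if permutations of $[d]$ act on its outputs in such a way that $W(\pi y\mid\pi\vx)=W(y\mid\vx)$ for every permutation $\pi$.
\end{definition}

Ablation, Gaussian noise and the schemes of \cite{lee,bojchevski} are position-blind. Moreover, an arbitrary scheme becomes position-blind if it is applied to a uniformly shuffled image and the shuffle is included in the output.

\begin{definition}\label{def:cert}
Let $0<\gamma,\eta\leq\frac12$. The pair $(W,f)$ \emph{$(\rho,\gamma,\eta)$-certifies} $\vx$ with label $c$ if
\[
W(f^{-1}(c)\setminus E\mid\vx')\geq\tfrac12+\gamma
\]
for every $\vx'$ with $\|\vx-\vx'\|_0\leq\rho$ and every set of outputs $E$ with $W(E\mid\vx)\leq\eta$.
\end{definition}

This definition covers two kinds of certificates.
\begin{itemize}
\item \emph{Certificates from $N$ samples.} Suppose that a procedure accesses $f$ only on $N$ samples from $W(\cdot\mid\vx)$. Suppose also that it asserts ``$p_c\geq\frac12+\gamma$ within radius $\rho$'' with probability at least $\frac12$, and that for every base classifier it makes a false assertion with probability at most $\frac14$. Then Definition \ref{def:cert} holds with $\eta=1/(5N)$. Otherwise we could relabel a violating set $E$, and the assertion, now false, would still be made with probability at least $\frac12-\frac15$.
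\item \emph{Total variation certificates}, as in \cite{lf}. Suppose that $W(\cdot\mid\vx')$ is within total variation $\Delta$ of $W(\cdot\mid\vx)$ throughout the ball, and that $p_c(\vx)-\Delta\geq\frac12+2\gamma$. Then Definition \ref{def:cert} holds with $\eta=\gamma$.
\end{itemize}

Let $\Hel^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. This is the square of a metric, is jointly convex, and is subadditive over products. A scheme is \emph{$\delta$-stable} if its distributions on any two images differing in one pixel satisfy $\Hel^2\leq\delta$.

Finally, let $U$ be a random label with one-hot vector $e_U$, and let $|\cdot|$ denote the Euclidean norm. For an observation $\gO$, define
\[
\risk(\gO)=\E\,\big|e_U-\E[e_U\mid\gO]\big|^2 .
\]
Observing more cannot increase the risk. The risk lies between the least error probability of a classifier that sees $\gO$ and twice that probability.

\section{A Near-Optimal Certifiably Robust Classification Scheme}
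\emph{Tallied ablation}, with retention constant $k$ and width $s$, outputs
\[
\big(\ablate(\vx,\gT),\ n(\vx)+o\big),
\]
where $\gT\sim\gU(d,k)$ and $o$ is independent and uniform on $\{0,\dots,s-1\}^{\gS}$. We call the second component the \emph{tally}. The certificate of \cite{lf} extends directly.

\begin{lemma}\label{lem:cert}
Under tallied ablation, if $\|\vx-\vx'\|_0\leq\rho$, then for every base classifier and every class $c$,
\begin{equation}
|p_c(\vx)-p_c(\vx')|\leq\Delta:=1-\frac{\binom{d-\rho}{k}}{\binom dk}+\frac{2\rho}{s}\leq\frac{\rho k}{d}+\frac{2\rho}{s}.
\end{equation}
Thus $p_c(\vx)-\Delta>\frac12$ certifies radius $\rho$.
\end{lemma}
\begin{proof}
The ablated images agree unless $\gT$ meets a changed pixel. The tallies have total variation distance at most $\sum_v|n_v(\vx)-n_v(\vx')|/s\leq2\rho/s$.
\end{proof}

We begin with a general comparison theorem, from which the results on certificates will follow.

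\begin{theorem}\label{thm:general}
Let $V$ be a $\delta$-stable position-blind scheme, let $h$ be a histogram, and let $1\leq k\leq d$ and $L\geq\Lambda$. There is a random perturbation $X\mapsto X^\flat$ of images in $\Omega_h$, changing at most $10qL$ pixels in expectation, with the following property. For every joint distribution of an image $X\in\Omega_h$ and a label $U$, with $\gT\sim\gU(d,k)$ and $y\sim V(\cdot\mid X^\flat)$,
\begin{equation}\label{eq:general}
\risk(\ablate(X,\gT))-\risk(y)\lesssim\frac dk\Big(\delta+\frac1L\Big)+L\delta+\frac{\Lambda^2}{L}.
\end{equation}
\end{theorem}

The idea is to feed the pixels to $V$ through $d$ \emph{slots}, in random order. An observer who knows the position behind each slot can recover a sample of $V$. An observer who instead knows the color in each slot learns only the histogram. We exchange positions for colors one slot at a time, and show that each exchange costs very little once a few random pixels are known. The perturbation keeps the exact histogram of the exchanged slots hidden along the way.

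\begin{proof}
\emph{The perturbation.} For $0\leq\ell\leq\Lambda$, let $m_\ell=\lfloor d/2^\ell\rfloor$. \emph{Stage} $\ell<\Lambda$ consists of the slots $j$ with $d-m_\ell<j\leq d-m_{\ell+1}$. Put
\[
L_\ell=L\Big(2^{-\ell/2}+\frac1\Lambda\Big),\qquad
\lambda_\ell=\min\Big\{\frac14,\ \frac{k}{8d}2^{3\ell/4}\Big\},\qquad
k_\ell=\lceil\lambda_\ell m_\ell\rceil .
\]
Then $L_\ell\geq1$ and $\sum_\ell L_\ell\leq5L$. For each color $v$, let $r_{\ell,v}=L_\ell d/(m_\ell h_v)$ if $v\neq0$, $h_v>0$ and this quantity is at most $\frac12$. Otherwise let $r_{\ell,v}=1$. These rates are nondecreasing in $\ell$.

Let $\pi$ be a uniformly random bijection from slots to positions, and let $Y_j=X_{\pi(j)}$. Give each slot an independent coin $\zeta_j$, uniform on $[0,1]$. The \emph{level-$\ell$ color} of slot $j$ is
\[
Z_j^\ell=\begin{cases}0&\text{if }\zeta_j\leq r_{\ell,Y_j},\\ Y_j&\text{otherwise.}\end{cases}
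\]
Let $Z_j$ be the color of slot $j$ at the level of its own stage, and set $X^\flat_{\pi(j)}=Z_j$. Stage $\ell$ changes at most $2L_\ell$ pixels of each color in expectation, so the total is at most $10qL$. Draw $\tilde y\sim V(\cdot\mid Z)$. Since $V$ is position-blind, we may take $y=\pi\tilde y$.

\emph{The views.} For each stage $\ell$, independently draw $\kappa_\ell$ uniformly from $\{0,\dots,k_\ell-1\}$. Then draw a list of $\kappa_\ell$ independent uniform slots from among the last $m_\ell$ slots. A listed slot $j$ gives a \emph{pin} $(\pi(j),Y_j)$, which is a position together with its true color. The total number of pins is at most $\sum_\ell\lambda_\ell m_\ell\leq k$. The stages after $\ell$ list at most $m_{\ell+1}/2$ slots, all among the last $m_{\ell+1}$.

For $d-m_\ell\leq t\leq d-m_{\ell+1}$, the view $\gO_{\ell,t}$ consists of:
\begin{itemize}
\item the output $\tilde y$ and the positions $\pi(j)$ for $j\leq t$;
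\item the colors $Z_j^{\ell'}$ for $j>t$ and $\ell'\geq\ell$;
\item the pins of stage $\ell$, without their slots;
\item the pins of all later stages, with their slots.
\end{itemize}
At the boundary $t=d-m_{\ell+1}$, the view $\gO_{\ell,t}$ determines $\gO_{\ell+1,t}$, so $\risk(\gO_{\ell,t})\leq\risk(\gO_{\ell+1,t})$.

\emph{The two ends.} The view $\gO_{\Lambda-1,d}$ determines $y$, so its risk is at most $\risk(y)$. At the other end, enlarge $\gO_{0,0}$ by revealing $Y$, all coins and all lists. Given $X=\vx$, the string $Y$ is uniform on $\Omega_h$. Given also $Y$, the map $\pi$ is a uniform color-preserving bijection. Hence, as a function of $\vx\in\Omega_h$, the likelihood of the enlarged view is a constant times the indicator that $\vx$ agrees with the pins. The enlarged view therefore has the same risk as the pinned pixels alone. The set of pinned positions is independent of $(X,U)$, has a permutation-invariant law, and has at most $k$ elements. Extending it at random to $k$ elements gives
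\[
\risk(\ablate(X,\gT))\leq\risk(\gO_{0,0}).
\]

\emph{Summation.} Lemma \ref{lem:slot} below bounds the cost of each slot. Stage $\ell$ has at most $m_\ell$ slots, so the left side of (\ref{eq:general}) is
\[
\lesssim\sum_{\ell<\Lambda}\Big[\frac{\delta+1/L_\ell}{\lambda_\ell}+L_\ell\delta+\frac1{L_\ell}\Big].
\]
Use $1/\lambda_\ell\leq4+(8d/k)2^{-3\ell/4}$ and $1/L_\ell\leq\min\{\Lambda,2^{\ell/2}\}/L$. The terms containing $d/k$ form convergent geometric series. The other terms sum to $O(\Lambda\delta+L\delta+\Lambda^2/L)$. Since $\Lambda\leq L$, this proves (\ref{eq:general}).
\end{proof}

\subsection{Exchanging a position for a color}
\begin{lemma}\label{lem:slot}
For every slot $t$ of stage $\ell$,
\begin{equation}
\risk(\gO_{\ell,t-1})-\risk(\gO_{\ell,t})\lesssim\frac1{k_\ell}\Big(\delta+\frac1{L_\ell}\Big)+\frac{L_\ell}{m_\ell}\Big(\delta+\frac1{L_\ell^2}\Big).
\end{equation}
\end{lemma}
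\begin{proof}
Write $\gO_{\ell,t}=(\gC,i)$, where $i=\pi(t)$. The view $\gO_{\ell,t-1}$ contains $(\gC,Z_t)$, so it suffices to bound $\risk(\gC,Z_t)-\risk(\gC,i)$.

\medskip\noindent\emph{Step 1: a reference measure.}
Call a slot \emph{free} if it comes after $t$ and is not listed by a later stage. Let $F$ consist of the later lists and the positions of all non-free slots other than $t$. It is determined by $\gC$. Let $\omega$ consist of $X$, $U$ and the coins of those same slots. Let $R$ be the set of positions not named in $F$, so that
\[
|R|\geq m_{\ell+1}/2+1\geq m_\ell/4 .
\]
Given $(F,\omega)$, slot $t$ and the free slots are matched to $R$ uniformly. The positions of the stage-$\ell$ pins are independent of this matching. They are independent and uniform on a set of size $m_\ell$, which contains $R$ and is determined by $F$.

Write $r_v=r_{\ell,v}$, $A=\{v:r_v<1\}$ and $A_0=A\cup\{0\}$. Colors outside $A$ become $0$ at level $\ell$, so let $x_i=X_i$ if $X_i\in A$, and $x_i=0$ otherwise. For $v\in A_0$, let $H_v$ count the positions of $R$ at which $x$ equals $v$, and let $\nu_v=H_v/|R|$. For $v\in A$, let $\nu_v^*=h_v/d$, so that $r_v\nu_v^*=L_\ell/m_\ell$.

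Let $\vz$ be the string of level-$\ell$ colors on the free slots, with counts $n_v=n_v(\vz)$. Given $(F,\omega,i)$ with $x_i=v$, the law of $\vz$ is $K_v$, where
\begin{align*}
K_0(\vz)&=\frac{\prod_{u\in A_0}n_u!}{(|R|-1)!}\prod_{u\in A}\binom{H_u}{n_u}(1-r_u)^{n_u}r_u^{H_u-n_u},\\
K_v(\vz)&=J_vK_0(\vz),\qquad J_v=\frac{H_v-n_v}{r_vH_v}\quad(v\in A).
\end{align*}
We set $J_0=1$, and $J_v=1$ when $H_v=0$. Each $K_v$ then has mass at most one, even if the color $v$ does not occur in $R$. The higher levels of the free slots are generated from $\vz$ by a fixed random rule. Together with $(F,\omega)$, they determine the input to $V$ outside slot $t$. Let $V_v$ be the law of $\tilde y$ when $Z_t=v$.

Let $\bar K$ and $\bar V$ be the averages of $K_v$ and $V_v$ over $v\in A_0$. Define a measure $\mu$, of mass at most one, as follows. Draw $(F,\omega)$ and the stage-$\ell$ pins as before. Draw $\vz$ from $\bar K$, then the higher levels, and then $\tilde y$ from $\bar V$. Finally, draw $i$ uniformly from $R$, independently of everything else. Put
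\[
\alpha_v=K_v/\bar K\in[0,q],\qquad\beta_v=V_v/\bar V\in[0,q].
\]
The true process has the following density with respect to $\mu$:
\[
\begin{array}{ll}
a_0:=\alpha_0\beta_0&\text{for }x_i=0,\ Z_t=0,\\
a_v:=(1-r_v)\alpha_v\beta_v&\text{for }x_i=v\in A,\ Z_t=v,\\
r_v\alpha_v\beta_0&\text{for }x_i=v\in A,\ Z_t=0.
\end{array}
\]
Let $\sigma_v=a_v+r_v\alpha_v\beta_0-a_0$ for $v\in A$, and let $\sigma_0=0$. Summing over $Z_t$, the position $i$ has weight $a_0+\sigma_{x_i}$. Averaging over $i$ instead, the event $Z_t=v$ has weight
\[
P_v=\nu_va_v\quad(v\in A),\qquad P_0=\nu_0a_0+\sum_{v\in A}r_v\nu_v\alpha_v\beta_0 .
\]
Let $\theta_v=n_v/|R|$ for $v\in A$, and let $\theta_0=1-\sum_{v\in A}\theta_v>0$. These numbers are determined by $\gC$. For $v\in A$ we have $\theta_v\leq\nu_v$, and the formula for $J_v$ gives $r_v\nu_v\alpha_v=(\nu_v-\theta_v)\alpha_0$. Substituting yields the identity on which the proof rests:
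\begin{equation}\label{eq:key}
P_v=\theta_va_0+\nu_v\sigma_v\qquad\text{for all }v\in A_0 .
\end{equation}

\medskip\noindent\emph{Step 2: the ratios are close to one.}
Define
\[
\xi=\sum_{v\in A_0}\big(|\alpha_v-1|+|\beta_v-1|\big)+\sum_{v\in A}|\nu_v/\nu_v^*-1| .
\]
Note that $|\sigma_v|\lesssim\xi$. We claim that
\begin{equation}\label{eq:moments}
\int\xi^p\,d\mu\lesssim\delta+L_\ell^{-p/2}\qquad(p=2,4).
\end{equation}
By stability and convexity, $\sum_{\tilde y}\bar V(\beta_v-1)^2\leq(\sqrt q+1)^2\Hel^2(V_v,\bar V)\lesssim\delta$. The fourth moment is also $\lesssim\delta$, because $\beta_v\leq q$.

A binomial variable $B$ with mean $b\geq\frac18$ satisfies $\E|B/b-1|^p=O(b^{-p/2})$ for $p=2,4$. The same holds for hypergeometric variables, since sampling without replacement does not increase the expectation of a convex function of the sum \cite[Theorem 4]{hoeffding}. In the true process, given the later lists, $H_v$ is hypergeometric with mean $\nu_v^*|R|\geq L_\ell/2$. The marginal of $\mu$ on $(F,\omega)$ is at most the true one. Hence $\int|\nu_v/\nu_v^*-1|^pd\mu=O(L_\ell^{-p/2})$.

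In particular, the event that some $u\in A$ has $\nu_u<\nu_u^*/2$ has measure $\lesssim L_\ell^{-p/2}$. On this event we use $\alpha_v\leq q$. Outside it, $r_uH_u\geq L_\ell/8$ for all $u\in A$. Put $\bar J=\bar K/K_0\geq1/q$. Then
\[
\sum_{\vz}\bar K|\alpha_v-1|^p=\sum_{\vz}K_0\frac{|J_v-\bar J|^p}{\bar J^{\,p-1}}\lesssim\sum_{u\in A}\sum_{\vz}K_0|J_u-1|^p\lesssim L_\ell^{-p/2},
\]
because under $K_0$ the law of $H_u-n_u$ is pointwise at most the binomial law with parameters $H_u,r_u$. This proves (\ref{eq:moments}).

\medskip\noindent\emph{Step 3: the comparison for a fixed value of $\gC$.}
Let $\E_\gC$ denote conditional expectation under $\mu$. Put $D=\E_\gC\xi$, $\bar\nu_v=\E_\gC\nu_v$ and $\phi=(1,e_U)$. For a probability vector $w$, let $G(w)=(1+|w|^2,-2w)$. Then $\langle\phi,G(w)\rangle=|e_U-w|^2$, and $G$ is $3$-Lipschitz. The function $\Gamma(M)=\min_w\langle M,G(w)\rangle$ is concave and positively homogeneous. For a weight $a\geq0$, we have $0\leq\Gamma(\E_\gC[a\phi])\leq\E_\gC a$. The two risks that we are comparing are the $\mu$-integrals of
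\[
\mathrm{Pos}=\E_\gC\,\Gamma\big(\E_\gC[(a_0+\sigma_{x_i})\phi\mid i]\big),\qquad
\mathrm{Col}=\sum_{v\in A_0}\Gamma(\E_\gC[P_v\phi]).
\]
For a random vector $T$ that does not depend on $i$, we measure the effect of learning one pixel by
\begin{align*}
\mathrm{Inc}(T)&=\E_\gC\big|\E_\gC[T\mid i,x_i]-\E_\gC T\big|^2,\\
\mathrm{Gap}(T)&=\Gamma(\E_\gC T)-\E_\gC\,\Gamma(\E_\gC[T\mid i,x_i])\geq0 .
\end{align*}

\emph{Case $D\leq\frac13$.} A product of nonnegative numbers is at least one minus the sum of their distances from one. So for $v\in A$,
\[
\E_\gC P_v\geq\tfrac12\nu_v^*(1-D)\geq\tfrac14\nu_v^*(1+D)\geq\tfrac14\bar\nu_v>0 .
\]
For $v\in A$, let $Q_v$ be the law of $i$ given $\gC$ and $x_i=v$. Define $Q_0$ by requiring $\sum_{v\in A_0}\theta_vQ_v$ to be uniform on $R$. It is a probability distribution, because $\theta_v\leq\bar\nu_v$ and $\sum_{v\in A}\bar\nu_vQ_v$ is at most the uniform distribution.

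For $v\in A$, put $M_{i,v}=\E_\gC[\sigma_v\phi\mid i,x_i=v]$, and let $M_v$ be its mean under $Q_v$. Thus $\bar\nu_vM_v=\E_\gC[\nu_v\sigma_v\phi]$. Let $w_i$ and $\hat w_v$ be the minimizers in Pos and Col respectively. By (\ref{eq:key}),
\[
\mathrm{Pos}=\sum_{v\in A_0}\E_{i\sim Q_v}\big\langle\E_\gC[P_v\phi],G(w_i)\big\rangle
+\sum_{v\in A}\bar\nu_v\,\E_{i\sim Q_v}\big\langle M_{i,v}-M_v,\ G(w_i)-G(\hat w_v)\big\rangle .
\]
Here we could subtract $G(\hat w_v)$ because $M_{i,v}-M_v$ has mean zero. The inner product in the first sum equals $\Gamma(\E_\gC[P_v\phi])+(\E_\gC P_v)|w_i-\hat w_v|^2$. Therefore
\begin{align}
\mathrm{Col}-\mathrm{Pos}
&\leq\sum_{v\in A}\bar\nu_v\,\E_{i\sim Q_v}\Big[3|M_{i,v}-M_v|\,|w_i-\hat w_v|-\tfrac14|w_i-\hat w_v|^2\Big]\notag\\
&\leq9\sum_{v\in A}\bar\nu_v\,\E_{i\sim Q_v}|M_{i,v}-M_v|^2\leq9\sum_{v\in A}\mathrm{Inc}(\sigma_v\phi).\label{eq:good}
\end{align}
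In the last step, replacing the mean $M_v$ by $\E_\gC[\sigma_v\phi]$ can only increase the mean square.

\emph{Case $D>\frac13$.} Revealing $x_i$ and discarding the event $Z_t\neq x_i$ can only decrease Pos. Thus, omitting terms with $\bar\nu_v=0$,
\[
\mathrm{Pos}\geq\sum_{v\in A_0}\bar\nu_v\,\E_\gC\big[\Gamma(\E_\gC[a_v\phi\mid i,x_i])\,\big|\,x_i=v\big].
\]
The discarded event has weight at most $q^2\sum_{v\in A}r_v\bar\nu_v\leq q^3(1+D)L_\ell/m_\ell$, and the loss never exceeds $2$. Hence
\[
\mathrm{Col}\leq\sum_{v\in A_0}\bar\nu_v\,\Gamma(\E_\gC[a_v\phi\mid x_i=v])+2q^3(1+D)\frac{L_\ell}{m_\ell}.
\]
Conditioning first on the color $x_i$ and then on $i$ splits $\mathrm{Gap}(a_v\phi)$ into nonnegative terms. One of them is the difference between the $v$th terms of the last two displays. Since $1+D\leq108D^4$ in this case,
\begin{equation}\label{eq:bad}
\mathrm{Col}-\mathrm{Pos}\lesssim\sum_{v\in A_0}\mathrm{Gap}(a_v\phi)+\frac{L_\ell}{m_\ell}D^4 .
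\end{equation}

\medskip\noindent\emph{Step 4: averaging over the number of pins.}
Let $\gC_\kappa$ be $\gC$ with the first $\kappa$ pins of stage $\ell$. Under $\mu$ these form a filtration, and $\sigma_v$, $a_v$, $\phi$ and $\xi$ do not depend on $\kappa$. The next pin falls in $R$ with probability at least $\frac14$, and is then distributed as $(i,X_i)$, which determines $(i,x_i)$. Write $T_\kappa=\E_{\gC_\kappa}T$. By Jensen's inequality, at $\gC=\gC_\kappa$,
\[
\mathrm{Inc}(T)\leq4\,\E_{\gC_\kappa}|T_{\kappa+1}-T_\kappa|^2,\qquad
\mathrm{Gap}(T)\leq4\,\E_{\gC_\kappa}\big[\Gamma(T_\kappa)-\Gamma(T_{\kappa+1})\big].
\]
Martingale increments are orthogonal, so
\begin{equation}\label{eq:pin1}
\sum_{\kappa<k_\ell}\int\mathrm{Inc}(\sigma_v\phi)\,d\mu\leq4\int|\sigma_v\phi|^2d\mu\lesssim\int\xi^2d\mu .
\end{equation}

Next consider the martingale $D_\kappa=\E_{\gC_\kappa}\xi$. Start an \emph{excursion} when it exceeds $\frac13$, and end the excursion when it is next at most $\frac16$. For $T=a_v\phi$, the differences $\Gamma(T_\kappa)-\Gamma(T_{\kappa+1})$ telescope to at most $q^2$ over each excursion. Whether $\kappa$ lies in an excursion is determined by $\gC_\kappa$. The number of excursions is at most $\one[D_0>\frac16]$ plus the number of upcrossings of $[\frac16,\frac13]$. By Markov's inequality and Doob's upcrossing inequality, its integral is at most
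\[
36\int\xi^2d\mu+6\int(\xi-\tfrac16)_+\,d\mu\leq45\int\xi^2d\mu .
\]
Since Gap is nonnegative, it follows that
\begin{equation}\label{eq:pin2}
\sum_{\kappa<k_\ell}\int\one[D_\kappa>\tfrac13]\,\mathrm{Gap}(a_v\phi)\,d\mu\lesssim\int\xi^2d\mu .
\end{equation}
Now integrate (\ref{eq:good}) and (\ref{eq:bad}), and average over $\kappa<k_\ell$. By (\ref{eq:pin1}), (\ref{eq:pin2}) and $\int D^4d\mu\leq\int\xi^4d\mu$,
\[
\risk(\gC,Z_t)-\risk(\gC,i)\lesssim\frac1{k_\ell}\int\xi^2d\mu+\frac{L_\ell}{m_\ell}\int\xi^4d\mu .
\]
Applying (\ref{eq:moments}) completes the proof.
\end{proof}

\subsection{Consequences for Robustness Certificates}
A scheme that certifies some images need not be stable. The next lemma extracts a stable scheme from it.

\begin{lemma}\label{lem:stable}
Let $W$ be position-blind and let $h$ be a histogram. Let $\rho\geq1$ and $0<\gamma,\eta\leq\frac12$. There is a position-blind scheme $V$, with the outputs of $W$ and one extra symbol, which is $\delta_0$-stable for
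\[
\delta_0=\frac{288q^3\ln(2/\eta)}{\gamma\rho}
\]
and has the following property. If $(W,f)$ $(\rho,\gamma,\eta)$-certifies $\vx$ with label $c$, and $\|\vx-\vz\|_0+\dist(\vz,\Omega_h)\leq\rho/2$, then $V(f^{-1}(c)\mid\vz)\geq\frac12+\frac\gamma2$.
\end{lemma}
\begin{proof}
Consider the following random walk on $\Omega_h$. Choose $(u,v)$ uniformly from $\gS^2$. If the two colors are distinct and both occur, swap a uniform pixel of color $u$ with a uniform pixel of color $v$. Otherwise stay. Let $\tau=\gamma/(2\ln(2/\eta))\leq1$. With $\vz_j$ denoting the state after $j$ steps from $\vz\in\Omega_h$, define
\[
V_j(y\mid\vz)=\Big(\E\,W(y\mid\vz_j)^{1/(1+\tau)}\Big)^{1+\tau}.
\]
By symmetry, the total mass $b_j$ of $V_j(\cdot\mid\vz)$ does not depend on $\vz$. Also $b_0=1$.

\emph{Stability on $\Omega_h$.} For a random variable $B\geq0$, H\"older's inequality and the weighted AM--GM inequality give the standard bound
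\[
\big(\E B^{2/(1+\tau)}\big)^{1+\tau}\leq(\E B)^{2\tau}(\E B^2)^{1-\tau}\leq\E B^2-\tau\Var B .
\]
Apply this to $B=\sqrt{V_j(y\mid\vz_1)}$ and sum over $y$. The left side sums to $b_{j+1}$, and $\E B^2$ sums to $b_j$. The walk stays with probability at least $1/q$, so $\Var B\geq q^{-1}\E(B-\sqrt{V_j(y\mid\vz)})^2$. By symmetry, the Hellinger distance across a swap depends only on the two colors. Thus, for every swap $\vz\to\vz'$,
\[
\Hel^2(V_j(\cdot\mid\vz),V_j(\cdot\mid\vz'))\leq q^3(b_j-b_{j+1})/\tau .
\]
Fix $0\leq j\leq\rho/4$ with $b_j-b_{j+1}\leq4/\rho$. On $\Omega_h$, let $V$ be $V_j$ with the missing mass placed on the extra symbol.

\emph{Extension to all images.} Given any $\vz$, order its pixels uniformly at random. Keep the first $h_v$ pixels of each color $v$, or all of them if there are fewer, and blank the others. Fill the blanks with a uniform arrangement of the missing colors, and apply $V$ to the result. This procedure is position-blind and changes $\dist(\vz,\Omega_h)$ pixels.

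For two images differing in one pixel, the same order gives blanked images that differ in at most three places. Blanking one more place changes the completion by at most one swap, under a suitable coupling: swap that place with a uniform blank, possibly itself. So the two completions can be coupled to be at most six swaps apart. The triangle inequality and convexity give stability $36\cdot4q^3/(\tau\rho)=\delta_0$.

\emph{The vote.} It suffices to treat $\vz\in\Omega_h$ with $\|\vx-\vz\|_0\leq\rho/2$. Then $\vz_j$ is within $\rho$ of $\vx$. The set $E=\{y:\eta W(y\mid\vz_j)>W(y\mid\vx)\}$ has $W(E\mid\vx)\leq\eta$. Put $a(y)=W(y\mid\vz_j)\,\one[y\in f^{-1}(c)\setminus E]$, so that $\sum_ya(y)\geq\frac12+\gamma$ and $a(y)\leq W(y\mid\vx)/\eta$. Summing over $y$ with $W(y\mid\vx)>0$, and using Jensen's inequality,
\[
V(f^{-1}(c)\mid\vz)\geq\sum_y\big(\E a(y)\big)^{1+\tau}\Big(\frac{\eta}{W(y\mid\vx)}\Big)^\tau\geq\eta^\tau\big(\tfrac12+\gamma\big)^{1+\tau}\geq\big(\tfrac12+\gamma\big)e^{-\gamma/2}\geq\tfrac12+\tfrac\gamma2 .\qedhere
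\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For $q\geq2$, $0<\gamma\leq\frac12$ and $0<\varepsilon\leq\frac14$, there is a constant $C$, polynomial in $q$, $1/\gamma$ and $1/\varepsilon$, for which the following holds. Let $0<\eta\leq\frac12$ and
\[
C\Lambda^2\ln(2/\eta)\leq\rho\leq d .
\]
Then there are $k\leq Cd\ln(2/\eta)/\rho$ and $s$, depending only on these parameters, with the following property. For every position-blind scheme $W$ and every base classifier $f$, there is a base classifier $f'$ for tallied ablation such that, whenever $(W,f)$ $(\rho,\gamma,\eta)$-certifies an image $\vx$ with label $c$:
\begin{enumerate}
\item the vote of $f'$ for $c$ at $\vx$ is at least $1-\varepsilon$;
\item Lemma \ref{lem:cert} certifies $\vx$ with label $c$ at every radius up to $\dfrac{\rho}{C\ln(2/\eta)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\rho_*=\rho/\ln(2/\eta)\leq\rho$. Let $a\in(0,1)$ be a small constant, chosen below, and take $C\geq80q/(\varepsilon a^2)$. Set
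\[
L=a\rho_*,\qquad k=\Big\lceil\frac{d}{a^2\rho_*}\Big\rceil,\qquad s=\Big\lceil\frac{\varepsilon d}{4qk}\Big\rceil .
\]
Then $L\geq\Lambda$, $\Lambda^2/L\leq a$, and $k\leq\min\{d,\,2d/(a^2\rho_*)\}$.

We define $f'$ separately for each value of the tally. Fix a value, and let $\mathcal{X}$ be the set of certified images that can produce it. Assume $\mathcal{X}$ is nonempty, and let $h$ be the histogram of one of its members. Every image in $\mathcal{X}$ is within distance
\begin{equation}\label{eq:round}
q(s-1)/2\leq\varepsilon d/(8k)\leq\rho/4
\end{equation}
of $\Omega_h$. Let $V$ consist of $\lceil2\gamma^{-2}\ln(16/\varepsilon)\rceil$ independent samples of the scheme from Lemma \ref{lem:stable}. It is position-blind and $(C_1/\rho_*)$-stable. Here and below, $C_1$ and $C_2$ are polynomial in $q$, $1/\gamma$ and $1/\varepsilon$, and do not depend on $a$.

Let $X^0$ have any distribution on $\mathcal{X}$, let $U$ be its certified label, and let $X$ be a nearest image in $\Omega_h$. Take $X^\flat$ and $y$ from Theorem \ref{thm:general}. By Markov's inequality, $\|X-X^\flat\|_0\leq\rho/8$ except with probability $80qa$. When this holds, (\ref{eq:round}) gives
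\[
\|X^0-X^\flat\|_0+\dist(X^\flat,\Omega_h)\leq\rho/2 .
\]
By Lemma \ref{lem:stable} and Hoeffding's inequality, the majority label of $f$ on the samples in $y$ then equals $U$ except with probability $\varepsilon/16$. So $\risk(y)\leq\varepsilon/8+160qa$, and Theorem \ref{thm:general} gives
\[
\risk(\ablate(X,\gT))\leq\varepsilon/8+C_2a\leq\varepsilon/4,
\]
where we choose $a=\varepsilon/(8C_2)$. By (\ref{eq:round}), the ablations of $X$ and $X^0$ differ with probability at most $\varepsilon/8$. Hence some classifier predicts $U$ from $\ablate(X^0,\gT)$ with error at most $\varepsilon/2$.

This holds for every distribution on the finite set $\mathcal{X}$. By the minimax theorem, a single randomized classifier has error at most $\varepsilon/2$ at every image of $\mathcal{X}$. Let $f'$ return its most likely label. Wherever $f'$ is wrong, the randomized classifier is wrong with probability at least $\frac12$, so $f'$ has error at most $\varepsilon$. This holds for every tally that a certified image can produce, which proves the first claim.

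For the second, let $\rho'\leq\rho_*/C\leq\varepsilon d/(40qk)$. At this radius, Lemma \ref{lem:cert} gives
\begin{equation}\label{eq:quarter}
\Delta\leq\frac{\varepsilon}{40q}+\frac15<\frac14,
\end{equation}
so $1-\varepsilon-\Delta>\frac12$.
\end{proof}

Taking $\eta=1/(5N)$ gives radius $\Omega(\rho/\log N)$ against certificates from $N$ samples. Taking $\eta=\gamma$ gives radius $\Omega(\rho)$ against total variation certificates. In both cases, no certified accuracy is lost on any data distribution. The usual training objective, which is to minimize the error of the base classifier on smoothed samples, also suffices up to a constant factor in the error.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, suppose that $(W,f)$ $(\rho,\gamma,\eta)$-certifies the correct label with probability $1-\beta$ under some data distribution. Then any base classifier of least error on tallied ablations has certified accuracy at least $1-4(\beta+\varepsilon)$ at radius $\rho/(C\ln(2/\eta))$.
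\end{corollary}
\begin{proof}
Its error is at most that of $f'$, which is at most $\beta+\varepsilon$. By Markov's inequality, the vote for the correct label is at least $\frac34$ except with probability $4(\beta+\varepsilon)$. Now apply (\ref{eq:quarter}).
\end{proof}

\section{Results on Tightness}
In this section, images are binary and $d$ is sufficiently large.

\subsection{The histogram is needed}
\begin{proposition}\label{prop:hist}
There is a two-class task on which tallied ablation certifies every image at radius $\Omega(\sqrt{d/\log d})$, while no choice of $k$ and base classifier lets the ablation certificate of \cite{lf} certify every image at radius $1$.
\end{proposition}
\begin{proof}
Let $M$ be the largest even integer not exceeding $\sqrt{d/\ln d}$. The two classes consist of the images whose number of ones is congruent to $0$ and to $M/2$ modulo $M$. With $k=0$ and $s=M/2$, the tally determines the class, and Lemma \ref{lem:cert} certifies every radius below $M/8$.

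For ablation alone, radius $1$ requires a vote above $\frac12+\frac kd$. For this to hold on both classes, we need $1\leq k<d/2$. By Fourier inversion on $\mathbb{Z}_M$, a sum of at least $d/2$ uniform bits takes each residue with probability $(1\pm\theta)/M$, where $\theta\leq M\cos(\pi/M)^{d/2}\leq d^{-1.9}$. So, under the uniform distribution on either class, the retained pixels are within total variation $O(d^{-1.9})$ of uniform. The average votes for a fixed label on the two classes then differ by $O(d^{-1.9})$. Certifying every image would require a difference of at least $2/d$.
\end{proof}

\subsection{The logarithm and the symmetry are needed}
\begin{proposition}\label{prop:code}
For even $d$, there is a two-class task with the following properties.
\begin{enumerate}
\item No choice of $k$, $s$ and base classifier lets Lemma \ref{lem:cert} certify every image at radius $14$.
\item For $e^{-d/1000}\leq\eta\leq\frac18$, independent bit flips $(\rho,\frac14,\eta)$-certify every image with $\rho=\lfloor\log_{49}(1/(8\eta))\rfloor$.
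\item Some scheme that is not required to be position-blind $(\rho,\frac12,\frac12)$-certifies every image, for every $\rho<d/20$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $m=d/2$. By the Gilbert--Varshamov argument for random linear codes, there is a binary linear code of length $m$ and dimension $\lfloor m/2\rfloor$, with distance at least $m/10$, having an index-two subcode of dual distance greater than $m/10$. Take the subcode and its coset as the classes, and replace each bit $b$ by the pair $(b,1-b)$. All images then have the same histogram, and distinct images are at least $d/10$ apart.

If $k\leq d/20$, the uniform distributions on the two classes give identical tallied ablations, so the correct label cannot have a majority on every image. If $k>d/20$, then $\Delta\geq1-0.95^{14}>\frac12$ at radius $14$. This proves the first claim.

Now flip each bit with probability $1/50$, and return the class of the nearest image in the task. By Hoeffding's inequality, this errs with probability at most $e^{-d/1000}\leq\eta$. The error event and a set $E$ as in Definition \ref{def:cert} together have probability at most $2\eta$. Changing $\rho$ pixels multiplies this by at most $49^\rho$, which leaves it at most $\frac14$. This proves the second claim. For the third, let the scheme itself output the class of the nearest image.
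\end{proof}

\section{Discussion}
\subsection{Comparison to Levine and Feizi \cite{lf}}
The mutual information calculation in \cite{lf} compares two particular schemes, assumes uniformly random images, and measures information about the image. Theorem \ref{thm:general} concerns every stable position-blind scheme, every distribution with a given histogram, and information about the label. It largely confirms the explanation offered in that work, and the two propositions show where the explanation stops. A correlated scheme can beat ablation by counting colors. The noise of \cite{lee} can beat it when the base classifier almost never errs, by a factor logarithmic in the number of samples. Under the hypotheses of Theorem \ref{thm:main}, these are the only gains available beyond constant factors.

\subsection{Limitations}
Our constants are polynomial in $q$ and $1/\gamma$ and have not been optimized. The result is therefore asymptotic, and is most informative for small alphabets. Some dependence on $q$ is to be expected, since with $2d$ colors a binary pixel can also record its own position. We do not know whether the lower bound of order $\log^2d$ on $\rho/\ln(2/\eta)$ can be removed. The base classifier $f'$ is shown to exist, but we do not bound its size or the cost of learning it. Finally, schemes that use a fixed pixel geometry, such as patch ablation, are outside the comparison. So are certificates that inspect the internals of the base classifier, unless they satisfy Definition \ref{def:cert}.

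\section{Conclusion}
We asked which smoothing scheme is best against sparse attacks. For a fixed alphabet, a constant vote margin and radii above a polylogarithmic threshold, ablation with a noisy histogram matches every position-blind scheme on every image that the scheme certifies. The loss in radius is a constant factor against total variation certificates, and a factor of order $\log N$, which is unavoidable for this scheme, against certificates from $N$ samples.

\end{document}
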